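# Window-Free Convergence of Learned-Jacobian Quantization-Aware Training via Anchored Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

JacQuant trains quantized models with a learned backward gain. Its convergence theorem holds while the quantization code stays fixed, and it leaves a residual $\varepsilon^2$ determined by the error of the learned Jacobian. We remove both restrictions. For diagonal gains that are bounded below on average, however inaccurate they are and however fast they change, we prove the non-convex rate $O(1/(\eta T)+\eta\sigma^2)$ over the whole run, with weights free to enter and leave saturation. With the dithered forward pass there is no further term. With the hard forward pass there is one, which involves only unsaturated weights, vanishes on code-preserving windows, and is unavoidable in the worst case. A second theorem allows all gains in $[0,1]$ and covers the learners of JacQuant without a gain floor. We also obtain linear rates under a PŁ condition, and show that clipping the latent weights at rare random steps extends the guarantee to the full constrained stationarity residual.

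## 1 Introduction

Quantization-aware training (QAT) evaluates a gradient $\bar v$ at quantized weights and applies it to latent weights $W$. The Straight-Through Estimator (STE) [2] applies $\bar v$ unchanged. JacQuant, due to Yi et al. [1], first multiplies it by a gain $B_t$, which is trained to approximate the mean-field Jacobian $J(W)$ of the quantizer. For a surrogate loss with gradient $\nabla\widetilde L=J\bar v$, their main result (Theorem 1) reads

$$
\min_{t<T}\mathbb E\|\nabla\widetilde L(W_t)\|^2\le O\Big(\frac1{\eta T}\Big)+O(\varepsilon^2)+O(\eta\sigma_{\rm vr}^2),
\qquad \varepsilon=\sup_t\mathbb E\|B_t-J(W_t)\|\,\|\bar v_t\|. \tag{1}
$$

This bound has three limitations. It assumes that no code changes, and its extension across code changes assumes summable drift. It assumes that $\widetilde L$ is smooth, although $\widetilde L$ has kinks at the ends of the quantization range. Finally, $\varepsilon$ is typically not small. The entries of $J$ are $0$ or $1$, while $B_t$ has one scalar per group. If one group contains both a saturated and an unsaturated weight, then $\|B_t-J\|\,\|\bar v\|\ge\frac12\|\nabla\widetilde L\|$, and the residual is as large as the quantity being bounded. Yi et al. list the relaxation of the window assumption as an open problem.

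**Key idea:** *analyze the run against a slowly refreshed linear model.* Once the loss is linearized at an anchor, it separates over coordinates, and each kink can be corrected in one dimension. A nonnegative gain then changes only the speed of descent, so its distance from $J$ does not enter the bound. Refreshing the anchor with probability of order $\eta L$ costs no more than the usual stochastic term.

Our **contributions** are the following.

- *No windows and no tracking error.* Theorem 1 bounds the quantity in (1) over the whole run, without $\varepsilon$ and without smoothness of $\widetilde L$.
- *Arbitrary gains.* Theorem 2 allows gains to vanish. Corollary 1 applies it to the JacQuant learners, with constant averaging rate and no separation of time scales.
- *Stronger conclusions.* Theorem 3 also controls saturated weights that ought to return to the range. Theorem 4 gives linear rates.
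- *Tightness.* Proposition 1 shows that each of the three terms in Theorem 1 is needed.

## 2 Related Work

**Convergence of QAT.** Li et al. [3] proved error floors for convex losses. More recent work treats basin geometry [4], and convex last layers and wide networks [5]. For general smooth losses, the closest results after [1] are [6] and [7].

Counathe et al. [6, Theorem 1] analyze STE, that is, $B_t=I$. Their residual is a weighted form of $\|Q(W_t)-W_t\|^2$. It includes the overshoot of saturated weights and can grow like $t^2$ (Proposition 1(c)). Xu et al. [7, Theorem 4] analyze a different algorithm, which updates codes directly. They bound its feasible gradient up to a floor $\frac14\sum_iL_i^2\Delta_i^2$, summed over all weights, and show that the constant is sharp. Our constants are larger. However, our floor counts only unsaturated weights, disappears when the codes settle or the forward pass is dithered, and allows learned gains.

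**Lazy projection.** STE is related to dual averaging [8, 9]. With dithering, our iteration is lazily projected SGD on a box with a variable diagonal preconditioner. Liu et al. [10] analyze unconstrained non-convex dual averaging. The theory of Davis and Drusvyatskiy [11] requires weak convexity, which $\widetilde L$ lacks, and bounds the gradient of a Moreau envelope. Duchi and Ruan [12] observed that projected SGD keeps leaving active constraints. Qiu et al. [13] address this with a normal-map method that pulls an auxiliary iterate toward its projection. Theorem 3 has the same aim, but permits arbitrary gains and a hard forward pass.

**Tools.** Lemma 1 is the classical subtractive-dither identity [14], extended to saturated inputs; see [15] for its use in training. Lemma 2 is an inexact first-order model in the spirit of [16]. The random anchor is borrowed from loopless SVRG [17], and exponential test functions are standard in drift analysis [18].

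## 3 Method

### 3.1 Preliminaries: Saturating Quantizers

Let $f:\mathbb R^d\to\mathbb R$ be the training loss, with $L$-Lipschitz gradient, $L>0$. Coordinate $i$ has a fixed grid $\{-M_i,-M_i+\Delta_i,\dots,M_i\}$ with at least two levels. The quantizer $Q$ rounds to the nearest level, with a fixed rule for ties. Write $\|\Delta\|^2=\sum_i\Delta_i^2$.

Let $m$ be the projection onto the range $\prod_i[-M_i,M_i]$, and let
$$J(W)=\operatorname{diag}\big(\mathbf 1\{|w_i|<M_i\}\big).$$
Weight $i$ is *saturated* if $|w_i|\ge M_i$. We treat both forward passes of [1].

- **Hard.** Here $q=Q(W)$, $\ \bar v(W)=\nabla f(q)$, and $\widetilde L(W)=f(q)+\langle\nabla f(q),m(W)-q\rangle$.
- **Dithered.** Here $q=Q(W+r)-r$ with independent $r_i\sim\mathrm{Unif}[-\Delta_i/2,\Delta_i/2]$. We set $\bar v(W)=\mathbb E_r\nabla f(q)$ and $\widetilde L(W)=\mathbb E_rf(q)$.

In both cases we write $\nabla\widetilde L(W)=J(W)\bar v(W)$. This is the target gradient of [1], and it is the classical gradient of $\widetilde L$ away from thresholds and endpoints. The surrogate in [1] is specified through this gradient on a window, and the definitions above extend it to all of $\mathbb R^d$. Both $\widetilde L$ and $\bar v$ are bounded. Let $\widetilde L^\star=\inf\widetilde L$.

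### 3.2 The Learned Backward Rule

From a deterministic $W_0$, we study

$$
W_{t+1}=W_t-\eta g_t,\qquad \mathbb E[g_t\mid\mathcal F_t]=B_t\bar v(W_t). \tag{2}
$$

The history $\mathcal F_t$ determines $W_0,\dots,W_t$ and the diagonal matrix $B_t$, whose entries lie in $[0,1]$. Write $\|z\|_B^2=\langle z,Bz\rangle$.

The model (2) includes STE ($B_t=I$) and clipped STE ($B_t=J(W_t)$). It also includes JacQuant with minibatch gradients, or with loopless SVRG and an exact reference gradient. JacQuant starts from $B_0=I$. After each step, with probability $p$, it updates each group scalar by

$$
b_g\leftarrow(1-\beta)b_g+\beta\operatorname{clip}(\hat b_g,0,1), \tag{3}
$$

where $\hat b_g$ is a fresh estimate at the new weights. The probe estimate is
$$\hat b_g=\frac{\langle Q(W_g+\delta_g)-Q(W_g),\delta_g\rangle}{\|\delta_g\|^2+\epsilon},$$
with $\delta_g$ a centered isotropic Gaussian.

### 3.3 Optional Occasional Clipping

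The gradient $\nabla\widetilde L$ ignores all saturated weights. A stronger measure is the *feasible gradient*

$$
g_i^{\rm feas}(W)=\begin{cases}0,&|w_i|\ge M_i\text{ and }w_i\bar v_i(W)\le0,\\ \bar v_i(W),&\text{otherwise.}\end{cases}
$$

It omits a weight only if that weight is saturated and descent does not point inward.

Throughout, $\alpha=192\eta L$. *Occasional clipping* is the following variant of (2). We start with $W_0=m(W_0)$. At step $t$, after $B_t$ is chosen and before $g_t$ is drawn, we toss a fresh coin with heads probability $\alpha$. On heads we replace $W_t$ by $m(W_t)$. This changes none of $Q,J,\bar v,\widetilde L,g^{\rm feas}$. The conditional mean in (2) is then taken given the coin as well.

## 4 Convergence Analysis

**Analytical storyline.** We first replace windows by a first-order model that is valid between any two weight vectors. We then build a potential that decreases across saturation boundaries. All the rates follow from its one-step inequality. Proofs are in Appendix A, and $C$ denotes a universal constant.

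### 4.1 The Target Gradient without Windows

**Lemma 1 (Dithering with saturation).** *The vector $Q(W+r)-r$ has the same law as $m(W)+r$. Hence, for the dithered pass, $\widetilde L=F\circ m$ and $\bar v=(\nabla F)\circ m$, where $F(x)=\mathbb Ef(x+r)$ is $L$-smooth.*

In particular, $m$ is the mean-field quantizer of [1]. For the dithered pass, $\|g^{\rm feas}(W)\|$ is the distance from $-\nabla F(m(W))$ to the normal cone of the range, that is, the KKT residual.

For two weight vectors, put $X(W,Y)=\|m(W)-m(Y)\|^2$. For the dithered pass put $\omega=0$. For the hard pass put $e(W)=\|Q(W)-m(W)\|$ and

$$
\omega(W,Y)=\bar e\,\min\{\|Q(W)-Q(Y)\|,\,4\bar e\},\qquad \bar e=\max\{e(W),e(Y)\}.
$$

**Lemma 2 (Global first-order model).** *For all $W,Y$,*

$$
\big|\widetilde L(W)-\widetilde L(Y)-\langle\bar v(Y),m(W)-m(Y)\rangle\big|\le3L(X+\omega),
$$
$$
\|\bar v(W)-\bar v(Y)\|^2\le4L^2(X+\omega).
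$$

*Role of the lemma.* Code changes enter the analysis only through $\omega$. To express their total cost, define

$$
e_T^2=\max_{t\le T}\mathbb E\,e(W_t)^2,\qquad P_T=\sum_{t<T}\mathbb E\|Q(W_{t+1})-Q(W_t)\|,
$$

$$
\mathcal D_T=\begin{cases}0,&\text{dithered pass},\\[2pt] \dfrac{L}{\eta T}\min\big\{(1+\eta LT)\,e_T^2,\ \|\Delta\|P_T\big\},&\text{hard pass}.\end{cases}
$$

Saturated weights contribute nothing to $e_T$, since $e(W)^2\le\frac14\sum_{i:|w_i|<M_i}\Delta_i^2$.

### 4.2 Stability across Saturation

Each result uses one of two alternative assumptions.

**Assumption 1 (Gain floor and bounded variance).** For some $\underline b\in(0,1]$ and all $t$,
$$\mathbb E[B_t\mid W_0,\dots,W_t]\succeq\underline bI,\qquad \mathbb E\|g_t-B_t\bar v(W_t)\|^2\le\sigma^2.$$
The stepsize satisfies $\eta\le1/(4\lambda)$, where
$$\lambda=\max\Big\{96L/\sqrt{\underline b},\ \sup_{W,i}|\bar v_i(W)|/M_i\Big\}<\infty.$$

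The floor holds for STE, and for (3) if the estimate is clipped to $[\underline b,1]$. The ABC conditions of [1] imply the variance bound, because $\widetilde L$ is bounded and the conditional mean minimizes mean-square deviation.

**Assumption 2 (Arbitrary gains and bounded signals).** We have $g_t=B_t\hat v_t$, where $\mathbb E[\hat v_t\mid\mathcal F_t]=\bar v(W_t)$ and $|\hat v_{t,i}|\le G_i$ almost surely, for constants $G_i>0$. The stepsize satisfies $\eta\le1/(384L)$. Write $G^2=\sum_iG_i^2$.

For a finite sum of smooth losses, such $G_i$ exist automatically for the estimators of Section 3.2, since $q$ stays in a compact set. The SVRG estimator has the form $B_t\hat v_t$ because JacQuant keeps its anchor gain equal to $B_t$.

We distinguish three cases, with $\Gamma_0=\widetilde L(W_0)-\widetilde L^\star$.

| Case | Hypothesis | Measure $R_t$ | Noise term $\nu$ | Initial gap $\Gamma$ |
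|---|---|---|---|---|
| A | Assumption 1 | $\lVert\nabla\widetilde L(W_t)\rVert_{B_t}^2$ | $\lambda\eta\sigma^2$ | $\Gamma_0+\lVert\bar v(W_0)\rVert^2/\lambda$ |
| B | Assumption 2 | $\lVert\nabla\widetilde L(W_t)\rVert_{B_t}^2$ | $L\eta G^2$ | $\Gamma_0+4\eta G^2$ |
| C | Assumption 2 with occasional clipping | $\lVert g^{\rm feas}(W_t)\rVert_{B_t}^2$ | $L\eta G^2$ | $\Gamma_0+4\eta G^2$ |

In cases B and C, $\underline b$ denotes an arbitrary number in $(0,1]$. In every case $\alpha\le\frac12$.

Define anchors by $Y_0=W_0$, with $Y_{t+1}=W_t$ if coin $t$ shows heads and $Y_{t+1}=Y_t$ otherwise. In case C these are the clipping coins. In cases A and B they are auxiliary independent coins with heads probability $\alpha$, independent of the entire run. The potential is

$$
\Phi(W,Y)=\widetilde L(Y)+\langle\bar v(Y),m(W)-m(Y)\rangle+8LX(W,Y)+\Psi(W,Y), \tag{4}
$$

where $\Psi(W,Y)=\sum_i\phi_i(w_i,\bar v_i(Y))$ corrects the kinks. A subscript $t$ denotes evaluation at $(W_t,Y_t)$, before coin $t$.

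**Lemma 3 (Descent across saturation).** *In each case there are functions $\phi_i\ge0$ such that $\Phi_0-\widetilde L^\star\le\Gamma$ and*

$$
\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\frac{\eta}{128}\mathbb E[R_t+\underline bL\Psi_t]-56\eta L^2\mathbb EX_t+712\eta L^2\mathbb E\omega_t+776\eta\nu. \tag{5}
$$

*Why a correction is needed.* At a convex kink, zero-mean noise can raise the expected loss at first order in $\eta$. The correction $\Psi$ accounts for this increase in advance, and the drift away from the kink pays it back.

**Lemma 4 (Cost of code changes).** *We have $\mathbb E\omega_t\le8e_T^2$ for $t\le T$, and*
$$\frac{L^2}{T}\sum_{t<T}\mathbb E\omega_t+\frac{L}{\eta T}\mathbb E\omega_T\le8\mathcal D_T.$$

### 4.3 End-to-End Rates

**Theorem 1 (Non-convex convergence without windows or tracking).** *Under Assumption 1, for every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\widetilde L(W_t)\|^2\le\frac{C}{\underline b}\Big(\frac{\Gamma}{\eta T}+\lambda\eta\sigma^2+\mathcal D_T\Big).
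$$

*Interpretation.* On a code-preserving window $P_T=0$, and we recover (1) without $\varepsilon^2$. If the total expected code movement is finite, then $\mathcal D_T=O(1/(\eta T))$. If codes flip forever, we still have $\mathcal D_T\le2L^2e_T^2$ once $\eta LT\ge1$.

For the dithered pass, take $\eta=\min\{1/(4\lambda),\sqrt{\Gamma/(\lambda\sigma^2T)}\}$. The bound becomes
$$\frac{C}{\underline b}\Big(\frac{\lambda\Gamma}{T}+\sigma\sqrt{\frac{\lambda\Gamma}{T}}\Big),$$
with no floor at any bit-width. The order $T^{-1/2}$ is the optimal one for smooth unquantized problems with bounded variance [19].

**Theorem 2 (Arbitrary gains).** *Under Assumption 2, for every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\widetilde L(W_t)\|_{B_t}^2\le C\Big(\frac{\Gamma_0}{\eta T}+\frac{G^2}{T}+L\eta G^2+\mathcal D_T\Big). \tag{6}
$$

**Corollary 1 (The JacQuant learners).** *Let Assumption 2 hold and let the gains follow (3). Suppose that $\mathbb E[\operatorname{clip}(\hat b_g,0,1)\mid W]\ge\kappa>0$ whenever group $g$ has an unsaturated weight. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla\widetilde L(W_t)\|^2$ is at most $1/(p\beta\kappa)$ times the right side of (6).*

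*The probe estimate always admits such a $\kappa$. So does every $[0,1]$-valued unbiased estimate of the group average of $J$, with $\kappa$ the reciprocal of the largest group size.*

*Interpretation.* The second description is that of a group-wise dither learner. With it, dithered JacQuant has rate $O(T^{-1/2})$ on every smooth finite sum, for $\eta\asymp T^{-1/2}$. This holds even when $\|B_t-J(W_t)\|\ge\frac12$ at all times.

**Theorem 3 (Constrained stationarity at the iterates).** *Under Assumption 2 with occasional clipping, (6) holds with $g^{\rm feas}$ in place of $\nabla\widetilde L$.*

*Interpretation.* With dithering and a gain floor, the mean squared KKT residual of the iterates is $O(T^{-1/2})$, even at batch size one. For the hard pass, $\|g^{\rm feas}\|$ dominates the feasible-gradient norm of [7].

**Theorem 4 (PŁ regime).** *In any of the cases A, B, C, suppose that for some $\mu\in(0,L]$ and all $t<T$,*
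$$\mathbb ER_t\ge2\underline b\mu\,\mathbb E[\widetilde L(W_t)-\widetilde L^\star]. \tag{7}$$
*Then*

$$
\mathbb E[\widetilde L(W_T)-\widetilde L^\star]\le\Big(1-\frac{\eta\underline b\mu}{128}\Big)^T\Gamma+\frac{C}{\underline b\mu}\big(\nu+L^2e_T^2\big).
$$

*The term $L^2e_T^2$ can be dropped if the pass is dithered or $P_T=0$.*

*In case A, (7) follows from the PŁ inequality [20] for $\widetilde L$ at the iterates. In case C with dithering and $B_t\succeq\underline bI$, it holds for every $\mu$-strongly convex $f$, wherever its minimizer lies.*

*Interpretation.* This removes the window and the term $\varepsilon^2/\mu$ from [1, Theorem 2].

### 4.4 Tightness

**Proposition 1.** *Let $B_t=I$ and $\eta L\le\frac12$. There are instances with the following properties.*

*(a) There is no noise, and $\|\nabla\widetilde L(W_t)\|^2=\Gamma_0/(\eta T)$ for all $t<T$.*

*(b) The pass is dithered, $\lambda=96L$, and $\lim_t\mathbb E\|\nabla\widetilde L(W_t)\|^2\ge L\eta\sigma^2/2$.*

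*(c) The pass is hard, there is no noise, and exactly $k$ weights are unsaturated, for any prescribed $k\le d$. For all $t$ and $T$,*
$$\|\nabla\widetilde L(W_t)\|^2=\frac{L^2}4\sum_{i\le k}\Delta_i^2\ge L^2e_T^2,\qquad \|Q(W_t)-W_t\|^2\ge(d-k)\eta^2t^2.$$

*(d) The latent weights are clipped at every step, $|g_t|\le3$, and $\mathbb E\|g^{\rm feas}(W_t)\|^2\ge\frac12$ for all $t\ge1$, whatever the stepsize.*

Part (c) extends the example of [7] by saturated coordinates. Part (d) is the phenomenon observed in [12], and it explains why Theorem 3 clips only occasionally.

## 5 Discussion and Future Work

For first-order stationarity, a learned diagonal Jacobian does not have to be accurate. It is enough that it stays nonnegative and does not vanish on average on the weights that should move. The empirical advantage of learned gains over STE therefore calls for a finer explanation than these rates provide.

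Our results concern fixed grids, diagonal gains and SGD-type updates. They do not cover learned scales, non-diagonal blocks or AdamW. The constants are large, and the probe constant $\kappa$ that we prove is very small when the probes are much narrower than a bin. The dithered guarantees concern the dither-averaged loss. Theorems 2 and 3 pay for arbitrary gains with a gradient bound in place of a variance bound. We report no experiments.

## Appendix A: Missing Proofs

We drop the index $i$ in one-dimensional calculations.

### A.1 Proof of Lemma 1

If $|w|\le M$, then $w+r$ is uniform on an interval of length $\Delta$ inside $[-M-\Delta/2,M+\Delta/2]$. On that set, $Q(s)-s$ agrees almost everywhere with the $\Delta$-periodic sawtooth. Hence $Q(w+r)-r-w$ is uniform on $[-\Delta/2,\Delta/2]$.

If $|w|>M$, then $Q(w+r)-r=m(w)-r$, and $r$ is symmetric. The coordinates are independent, which gives the claim. ∎

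### A.2 Proof of Lemma 2

For the dithered pass, both bounds follow from Lemma 1 and the smoothness of $F$.

For the hard pass, let $q=Q(W)$, $q'=Q(Y)$ and $D=\|q-q'\|$. The expression inside the absolute value equals

$$
\big[f(q)-f(q')-\langle\nabla f(q'),q-q'\rangle\big]+\langle\nabla f(q)-\nabla f(q'),m(W)-q\rangle .
$$

Its modulus is at most $L(D^2/2+D\bar e)$. Also $\|\bar v(W)-\bar v(Y)\|^2\le L^2D^2$.

If $D<4\bar e$, then $\omega=\bar eD$, and these two bounds are at most $3L\omega$ and $4L^2\omega$. If $D\ge4\bar e$, then $D\le\sqrt X+2\bar e$ gives $D^2\le4X$. The two bounds are then at most $3LX$ and $4L^2X$. ∎

### A.3 Proof of Lemma 3

**Step 0 (Common decomposition).** By (4) and Lemma 2,

$$
5LX-3L\omega\ \le\ \Phi(W,Y)-\widetilde L(W)-\Psi(W,Y)\ \le\ 11LX+3L\omega. \tag{8}
$$

Condition on everything before coin $t$, including $B_t=\operatorname{diag}(b_i)$. Write
$$W=W_t,\quad Y=Y_t,\quad v=\bar v(W),\quad a=\bar v(Y),\quad y=m(Y).$$
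Let $W^h$ be the weights after heads, so $W^h=W$ in cases A and B, and $W^h=m(W)$ in case C. Let $\mathcal S(W,Y)$ be the conditional mean of $\Phi(W-\eta g_t,Y)-\Phi(W,Y)$, given the coin. Note that $X=\omega=0$ at $(W^h,W^h)$. By (8), the conditional mean of $\Phi_{t+1}-\Phi_t$ is at most

$$
\alpha\big[-5LX+3L\omega+\Psi(W^h,W^h)-\Psi(W,Y)\big]+\alpha\,\mathcal S(W^h,W^h)+(1-\alpha)\,\mathcal S(W,Y). \tag{9}
$$

For a fixed anchor, $\Phi$ is a constant plus a sum over coordinates of
$$V(w)+8L(m(w)-y)^2,\qquad V(w)=a\,m(w)+\phi(w,a).$$

For $y\in[-M,M]$ and all $w,w'$, we have

$$
(m(w')-y)^2\le(m(w)-y)^2+2J(w)(m(w)-y)(w'-w)+(w'-w)^2. \tag{10}
$$

Indeed, if $|w|<M$, the right side is $(w'-y)^2$, and $m$ is nonexpansive. If $w\ge M$, then either $0\le m(w')-y\le M-y$, or $0<y-m(w')\le M-m(w')\le|w-w'|$. The case $w\le-M$ is symmetric.

**Step 1 (The correction in case A).** Define

$$
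\rho(w,a)=\max_{s=\pm1}\Big(\frac{sa}2-\lambda|w+sM|\Big)_+,\qquad\phi=\frac{\rho^2}{2\lambda}.
$$

The function $\rho$ is $\frac12$-Lipschitz in $a$ and satisfies $\rho\le|a|/2$. The latter gives $\Phi_0-\widetilde L^\star\le\Gamma$.

Suppose $a>0$. Since $a\le\lambda M$, the function $\rho$ vanishes for $|w+M|\ge M/2$. Differentiation gives $V'=a\theta$ almost everywhere, where

$$
\theta(w)=\operatorname{clip}\Big(\frac12+\frac{\lambda(w+M)}a,\,0,\,1\Big)\mathbf 1\{w<M\}.
$$

For $a<0$, define $\theta$ through the symmetry $(w,a)\mapsto(-w,-a)$. For $a=0$, put $\theta\equiv1$. In all cases $V(w)-\lambda w^2/2$ is concave, $\rho\le|a|\theta$, and $\theta\ge\frac12$ wherever $J=1$.

Let $\bar\theta=\int_0^1\theta(w-s\eta bv)\,ds$. We claim that

$$
J(w)v^2+\rho(w,a)^2\le8\bar\theta\,(v^2+a^2)+10(v-a)^2. \tag{11}
$$

If $|v-a|\ge|a|/2$, then $|v|\le3|v-a|$ and $\rho\le|v-a|$, so (11) holds. Otherwise, by symmetry, we may assume $a>0$ and $0<v<3a/2$. The function $\theta$ is $(\lambda/a)$-Lipschitz on $(-\infty,M)$ and zero on $[M,\infty)$. Since $\eta\lambda\le\frac14$, we get $\theta(w-s\eta bv)\ge(\theta(w)-s)_+$, and so $\bar\theta\ge\theta(w)^2/2$. Therefore $J(w)\le4\theta(w)^2\le8\bar\theta$ and $\rho^2\le2\bar\theta a^2$, which proves (11).

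**Step 2 (The gradient step in case A).** Split the update into the mean step $W^\circ=W-\eta B_tv$ and a zero-mean part. Put
$$S=\sum_ib_i\bar\theta_i(v_i^2+a_i^2).$$
Using $2av=v^2+a^2-(v-a)^2$,

$$
\sum_i\big[V_i(w_i^\circ)-V_i(w_i)\big]=-\eta\sum_ib_i\bar\theta_ia_iv_i\le-\frac\eta2S+\frac\eta2\|v-a\|^2.
$$

Let $u=m(W^\circ)-m(W)$. Then $u_i=-\eta b_iv_i\bar J_i$, where $\bar J_i\le\min\{1,2\bar\theta_i\}$ is the average of $J$ along the step. Thus $\|u\|^2\le2\eta^2S$. By Young's inequality and $\alpha=192\eta L$,

$$
8L\big[X(W^\circ,Y)-X\big]\le8L\Big(\frac\alpha2X+\frac3\alpha\|u\|^2\Big)\le4\alpha LX+\frac\eta4S.
$$

Let $s_t^2$ be the conditional variance of $g_t$. Apply Jensen's inequality to the concave function $V-\lambda w^2/2$, and apply (10) at $W^\circ$. The zero-mean part then adds at most $(\lambda/2+8L)\eta^2s_t^2\le\lambda\eta^2s_t^2$.

Add the three bounds and apply (11) to the remaining term $-\eta S/4$. The total coefficient of $\|v-a\|^2$ is $\eta(\frac12+\frac{10}{32})\le\eta$. With $\rho_i=\rho(w_i,a_i)$, Lemma 2 gives

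$$
\mathcal S(W,Y)\le-\frac\eta{32}\Big(R_t+\sum_ib_i\rho_i^2\Big)+4\eta L^2(X+\omega)+4\alpha LX+\lambda\eta^2s_t^2. \tag{12}
$$

The same argument with anchor $W$ gives $\mathcal S(W,W)\le-\frac\eta{32}R_t+\lambda\eta^2s_t^2$.

**Step 3 (The anchor change in case A).** We have $\alpha/(2\lambda)\le\eta\sqrt{\underline b}$. Since $\rho$ is $\frac12$-Lipschitz in $a$,

$$
\begin{aligned}
\alpha\big[\Psi(W,W)-\Psi(W,Y)\big]
&\le\eta\sqrt{\underline b}\,\Big(\|\rho\|\,\|v-a\|+\tfrac14\|v-a\|^2\Big)\\
&\le\frac{\eta\underline b}{128}\|\rho\|^2+33\eta\|v-a\|^2\\
&\le\frac{\eta\underline b}{128}\|\rho\|^2+132\eta L^2(X+\omega).
\end{aligned}
$$

Insert this and (12) into (9), and take expectations. The vector $\rho$ depends only on $W_0,\dots,W_t$ and on coins independent of the run. Assumption 1 therefore gives $\mathbb E\sum_ib_i\rho_i^2\ge\underline b\,\mathbb E\|\rho\|^2$. Using $1-\alpha\ge\frac12$, the resulting coefficients are at most:

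- $-\eta\underline b/64+\eta\underline b/128=-\eta\underline b/128$ for $\mathbb E\|\rho\|^2$;
- $-\alpha L+136\eta L^2=-56\eta L^2$ for $\mathbb EX_t$;
- $3\alpha L+136\eta L^2=712\eta L^2$ for $\mathbb E\omega_t$.

The remaining terms are at most $-\frac\eta{32}\mathbb ER_t+\eta\nu$. Since $\|\rho\|^2=2\lambda\Psi_t\ge L\Psi_t$, this proves (5) in case A.

**Step 4 (The correction in cases B and C).** Put $c_i=2\eta G_i^2$, and define

$$
o(w)=\begin{cases}(|w|-M)_+,&\text{case B},\\ (-w\operatorname{sign}a-M)_+,&\text{case C},\end{cases}
$$
$$
\theta(w)=e^{-|a|\,o(w)/c_i},\qquad\phi(w,a)=c_i+a\int_{m(w)}^w\theta(s)\,ds.
$$

Then $\theta=1$ on $[-M,M]$, $V'=a\theta$, and $|V''|\le a^2\theta/c_i$ almost everywhere.

In case B we have $0\le\phi\le2c_i$. In case C we have $\phi\ge0$, with $\phi=c_i$ on $[-M,M]$. In both cases, therefore,

$$
\Psi_0\le4\eta G^2,\qquad\Psi(W^h,W^h)\le4\eta G^2. \tag{13}
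$$

In particular $\Phi_0-\widetilde L^\star\le\Gamma$.

**Step 5 (The gradient step in cases B and C).** Let $w'=w-\eta b\hat v$. We have $|a|\le G_i$, because $a$ is the conditional mean of some $\hat v_{s,i}$. Between $w$ and $w'$, it follows that $\theta\le e^{1/2}\theta(w)$. Taylor's formula gives

$$
\begin{aligned}
\mathbb EV(w')-V(w)&\le-\eta b\,\theta(w)\,av+\frac{e^{1/2}}4\eta b^2\theta(w)a^2\\
&\le-\frac{\eta b}2\theta(w)\big(v^2-(v-a)^2\big).
\end{aligned}
$$

Let $z$ be the relevant coordinate of $\nabla\widetilde L(W)$ in case B, and of $g^{\rm feas}(W)$ in case C. Then

$$
z^2\le\theta(w)v^2+(1-\theta(w))(v-a)^2.
$$

This is clear if $\theta(w)=1$ or $z=0$. Otherwise we are in case C, with $|w|>M$, $wa<0$ and $wv>0$. Then $a$ and $v$ have opposite signs, so $z^2=v^2\le(v-a)^2$.

Summing over coordinates, the expected change of $\sum_iV_i$ is at most $-\frac\eta2R_t+\frac\eta2\|v-a\|^2$. By (10), Young's inequality and $\|B_tJ(W)v\|^2\le R_t$, the expected change of $8LX$ is at most

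$$
8L\Big(\frac\alpha2X+\frac{2\eta^2}\alpha R_t+\eta^2G^2\Big)=4\alpha LX+\frac\eta{12}R_t+8L\eta^2G^2.
$$

With Lemma 2, this yields

$$
\mathcal S(W,Y)\le-\frac{5\eta}{12}R_t+2\eta L^2(X+\omega)+4\alpha LX+8L\eta^2G^2.
$$

The same bound holds at $(W^h,W^h)$, where $X=\omega=0$. Inserting both bounds and (13) into (9), the conditional mean of $\Phi_{t+1}-\Phi_t$ is at most

$$
-\frac{5\eta}{12}R_t-192\eta L\Psi_t-190\eta L^2X_t+578\eta L^2\omega_t+776L\eta^2G^2.
$$

This implies (5). ∎

### A.4 Proof of Lemma 4

Only the hard pass needs an argument. Coin $t$ is independent of the state before it, and clipping changes neither $Q$ nor $e$. Hence

$$
\mathbb E\,e(Y_{t+1})^2=\alpha\,\mathbb E\,e(W_t)^2+(1-\alpha)\,\mathbb E\,e(Y_t)^2.
$$

By induction, $\mathbb E\,e(Y_t)^2\le e_T^2$ for $t\le T$. Since $\omega\le4(e(W)^2+e(Y)^2)$, we obtain $\mathbb E\omega_t\le8e_T^2$. This gives the first branch of the minimum in $\mathcal D_T$.

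Let $D_t=\|Q(W_t)-Q(Y_t)\|$. Then $D_0=0$ and

$$
\mathbb ED_{t+1}\le(1-\alpha)\mathbb ED_t+\mathbb E\|Q(W_{t+1})-Q(W_t)\|.
$$

Thus $\mathbb ED_T\le P_T$ and $\sum_{t<T}\mathbb ED_t\le P_T/\alpha$. Since $\omega_t\le\|\Delta\|D_t/2$ and $\alpha=192\eta L$, the second branch follows. ∎

### A.5 Proof of Theorems 1–3

By (8), $\Phi_T\ge\widetilde L^\star-3L\omega_T$. Sum (5) over $t<T$, discard the terms in $\Psi_t$ and $X_t$, and apply Lemma 4:

$$
\frac1{128T}\sum_{t<T}\mathbb ER_t\le\frac\Gamma{\eta T}+776\nu+5696\,\mathcal D_T.
$$

In cases B and C this is Theorem 2 and Theorem 3, respectively. In case A, Assumption 1 gives $\mathbb ER_t\ge\underline b\,\mathbb E\|\nabla\widetilde L(W_t)\|^2$, and Theorem 1 follows. ∎

### A.6 Proof of Corollary 1

The update (3) uses fresh randomness after $W_t$ is computed, and the old gain is nonnegative. Together with $B_0=I$, this gives $\mathbb E[B_t\mid W_t]\succeq p\beta\kappa J(W_t)$ for all $t$. Hence $\mathbb ER_t\ge p\beta\kappa\,\mathbb E\|\nabla\widetilde L(W_t)\|^2$, and Theorem 2 applies. The claim about unbiased estimates is immediate.

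For the probe, every summand in the numerator of $\hat b_g$ is nonnegative, because $Q$ is monotone. If $|w_i|<M_i$, a threshold lies within $\Delta_i/2$ of $w_i$. So $Q(w_i+s\Delta_i)\ne Q(w_i)$ for some sign $s$. On the event $s\delta_i\ge\Delta_i$, the $i$-th summand is at least $\Delta_i^2$. By symmetry of the Gaussian, we may take

$$
\kappa=\min_g\min_{i\in g}\ \mathbb E\Big[\mathbf 1\{\delta_i\ge\Delta_i\}\min\Big\{1,\frac{\Delta_i^2}{\|\delta_g\|^2+\epsilon}\Big\}\Big]>0.\qquad∎
$$

### A.7 Proof of Theorem 4

Let $\gamma=\eta\underline b\mu/128$. By (7), (8) and $\mu\le L$,

$$
\gamma\,\mathbb E[\Phi_t-\widetilde L^\star]\le\frac\eta{128}\mathbb E[R_t+\underline bL\Psi_t]+\eta L^2\mathbb E[X_t+\omega_t].
$$

Combining this with (5) gives

$$
\mathbb E[\Phi_{t+1}-\widetilde L^\star]\le(1-\gamma)\mathbb E[\Phi_t-\widetilde L^\star]+713\eta L^2\mathbb E\omega_t+776\eta\nu.
$$

Unroll the recursion, and use $\widetilde L(W_T)\le\Phi_T+3L\omega_T$ and $\mathbb E\omega_t\le8e_T^2$. This proves the bound. If the pass is dithered or $P_T=0$, then $\omega_t=0$ almost surely for all $t\le T$.

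In case A, (7) follows from the PŁ inequality $\|\nabla\widetilde L\|^2\ge2\mu(\widetilde L-\widetilde L^\star)$ and $\mathbb ER_t\ge\underline b\,\mathbb E\|\nabla\widetilde L(W_t)\|^2$.

Finally, if $f$ is $\mu$-strongly convex, then so is $F$. Let $x=m(W)$ and let $z$ lie in the range. Every coordinate omitted from $g^{\rm feas}$ satisfies $\bar v_i(W)(z_i-x_i)\ge0$. Hence

$$
F(z)\ge F(x)+\langle g^{\rm feas}(W),z-x\rangle+\frac\mu2\|z-x\|^2\ge F(x)-\frac{\|g^{\rm feas}(W)\|^2}{2\mu}.
$$

Minimizing over $z$ and using $B_t\succeq\underline bI$ gives (7). ∎

### A.8 Proof of Proposition 1

(a) Take $d=1$, $f(q)=Mq/(\eta T)$ and $W_0=0$, with either pass. Then $W_t=-Mt/T$ is unsaturated for $t<T$. We have $\Gamma_0=M^2/(\eta T)$, and the squared gradient is $M^2/(\eta T)^2$.

(b) Take $d=1$, $f(q)=Lq^2/2$, $W_0=0$ and $\underline b=1$. Let $g_t=\bar v(W_t)\pm\sigma$ with independent fair signs and $\sigma<LM$. By induction, $W_{t+1}=(1-\eta L)W_t\mp\eta\sigma$ and $|W_t|\le\sigma/L<M$. Hence $\mathbb E(LW_t)^2\to L\eta\sigma^2/(2-\eta L)$.

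(c) Choose a rounding threshold $\tau_i$ for each $i\le k$, and let
$$f(q)=\frac L2\sum_{i\le k}(q_i-\tau_i)^2+\sum_{i>k}q_i.$$
Start from $w_i=\tau_i$ for $i\le k$ and $w_i=-M_i$ for $i>k$. For $i\le k$, each step has length $\eta L\Delta_i/2$, and it points toward $\tau_i$ unless $w_i=\tau_i$. So $|w_i-\tau_i|\le\Delta_i/4$ at all times. The weight is therefore unsaturated, and $|\bar v_i|=L\Delta_i/2$. For $i>k$, we have $w_{t,i}=-M_i-\eta t$. Both claims follow.

(d) Take $d=1$, $f(q)=q$ and $g_t=1\pm2$ with independent fair signs. After clipping, $W_t\ge-M$. With probability $\frac12$ we have $g_t=-1$. In that case $W_{t+1}>-M$, and so $g^{\rm feas}(W_{t+1})=1$. ∎
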